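\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vep}{\varepsilon}

\title{Sampling every Ising model faster than exhaustive search,
with polynomial memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chain Monte Carlo methods need very little memory, but for a general
Ising Hamiltonian at low temperature they offer no guarantee better than
listing all $2^n$ configurations. We show that this bound can be beaten
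without giving up small memory. There is an absolute constant $\vep>0$ such
that, for arbitrary couplings, fields and temperature, the Gibbs distribution
can be sampled and the partition function approximated in time $(2-\vep)^n$
and polynomial space. The couplings may be exponentially large. The result
therefore covers exact $0$--$1$ quadratic programming under any number of
linear equations, and it extends to pair interactions over any finite
alphabet. The proof splits the configuration space into tiles on which two
blocks of spins are nearly independent. It shows that either the low-energy
configurations can be listed quickly, or the error of the tiling can be
halved.
\end{abstract}

\section{Introduction}
Many optimization problems can be written as the search for a ground state of
an Ising Hamiltonian~\cite{Lucas}. With $n$ spins, exhaustive search takes
$2^n$ steps and almost no memory. A Markov chain Monte Carlo method (MCMC)
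aimed at the Gibbs distribution uses just as little memory, and one hopes that
it is much faster.

Handa, Kamakura, Kamijima and Sakai~\cite{HKKS} examined this hope for the
stochastic cellular automata (SCA) of \cite{DSS}, in which all spins are
updated independently. They showed that at high temperature SCA flips more
spins than the Glauber dynamics, while its equilibrium orders configurations
correctly up to an additive error in the energy. They noted that their
condition may be void on the complete graph. They also proposed locating a
ground state from independent runs, far fewer than $2^n$ in number. Later work
proved fast mixing at high temperature and convergence under logarithmic
cooling~\cite{FHKKKS}, but no worst-case bound below $2^n$. The underlying
question is whether \emph{any} method with the memory of an MCMC can beat
exhaustive search on every Hamiltonian.

With exponential memory the answer is yes. Williams~\cite{Williams} treated
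small integer couplings by fast matrix multiplication. His reduction, combined
with the subcubic min-plus product of Alman and Vassilevska
Williams~\cite{AV}, also finds ground states for exponentially large couplings.
The question of polynomial memory goes back to \cite{Williams,Woeginger}.
Bounds of the form $(2-\vep)^n$ are known for bounded average degree~\cite{GK},
under further hypotheses that hold for random regular graphs~\cite{Kutzkov},
and for semi-random instances~\cite{SX}. Arbitrary couplings bring an
additional difficulty, because the Hamiltonian $(\sum_ia_i\sigma_i-b)^2$
encodes Subset Sum. For that one family, polynomial memory was achieved in
\cite{BGNV} with a random oracle and in \cite{CJWW} without it.

We answer the question for all Hamiltonians and all temperatures. Our
algorithm is not an SCA, but it keeps two features of \cite{HKKS}: it replaces
interacting spins by independent ones, and it accepts an additive error
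$\Delta$ in the energy. The error is then reduced until it is harmless.

Section~\ref{s:def} defines tilings with error $\Delta$ and the low-energy sets
that they expose. Section~\ref{s:cover} collects covering estimates.
Section~\ref{s:high} shows that the low-energy sets can be listed quickly when
the couplings have high rank at scale $\Delta$. Section~\ref{s:low} shows that,
when the rank is low, either they can be listed quickly or $\Delta$ can be
halved. Section~\ref{s:concl} combines the two cases into the following result
(see Theorem~\ref{thm:main} and Corollary~\ref{cor:main} for the full
statements).

\begin{thm}
There is an absolute constant $\vep>0$ such that, for every Ising Hamiltonian
on $n$ spins and every temperature, a randomized algorithm can
\begin{itemize}
\item sample the Gibbs distribution up to total variation $2^{-n}$,
\item approximate the partition function, and
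\item find an exact ground state,
\end{itemize}
in polynomial space and in expected time $(2-\vep)^n$ times a polynomial in the
length of the input.
\end{thm}

\section{Definition}\label{s:def}
Let $|V|=n$. For rational couplings $J_{i,j}=J_{j,i}$ with $J_{i,i}=0$,
rational fields $h_i$ and rational $\beta\ge0$, let
\[
H(\sigma)=-\frac12\sum_{i,j\in V}J_{i,j}\sigma_i\sigma_j-\sum_{i\in V}h_i\sigma_i,
\qquad Z_\beta=\sum_{\sigma\in\{\pm1\}^V}e^{-\beta H(\sigma)},
\]
and $\pi_\beta=e^{-\beta H}/Z_\beta$. We pass to the variables
$x=(\sigma+1)/2$ and write $U(x)=\beta H(2x-1)$. Then $U$ equals
$\frac12x^\top Wx$ plus an affine function, where $W=-4\beta J$. For
$A,B\subset V$ we write $\Omega_A=\{0,1\}^A$, and $W_{AB}$ for the
corresponding submatrix.

Let $w\ge n$ be the length of the input in binary. The notation $O^*$ hides
factors polynomial in $w$. \emph{Every procedure below runs in space polynomial
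in $w$.} In particular, a list is produced one item at a time and is never
stored. Each Monte Carlo test is repeated until it errs with probability at
most $2^{-w^2}$. We perform $2^{O(w)}$ tests, so we call these errors
negligible.

Fix a small absolute constant $\gamma>0$, then a large integer $L$, and then a
large integer $L'\ge L+2$. Put
\[
\kappa=\gamma^{13},\qquad k=\lfloor n/L'\rfloor,\qquad
r=\lceil\kappa^2k\rceil,\qquad\ell=\lfloor r/144\rfloor .
\]
The letter $C$ denotes absolute constants that may change from line to line.
All estimates assume that $\gamma$ is small enough and $n$ is large enough. For
example, $C^r\le2^{\kappa k/100}$. Fix $L+2$ disjoint subsets of $V$ of size
$k$, and call them \emph{blocks}. We apply $\lfloor\cdot\rfloor$ to vectors
coordinatewise.

\begin{dfn}\label{dfn:tiling}
A \emph{$\Delta$-tiling} consists of two distinct blocks $A,A'$ and two
rational matrices $F,F'$ with the following properties.
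\begin{enumerate}[(i)]
\item The maps $x\mapsto\lfloor Fx\rfloor$ on $\Omega_A$ and
$x'\mapsto\lfloor F'x'\rfloor$ on $\Omega_{A'}$ each take at most
$2^{\gamma k}$ values. Their nonempty level sets are called \emph{cells}.
\item If $x,u$ share a cell of $\Omega_A$ and $x',u'$ share a cell of
$\Omega_{A'}$, then $|(x-u)^\top W_{AA'}(x'-u')|\le\Delta$.
\end{enumerate}
A \emph{tile} is a product $X\times X'$ of a cell of $\Omega_A$ and a cell of
$\Omega_{A'}$.
\end{dfn}

Fix a $\Delta$-tiling and put $I=A\cup A'$. From now on
$x=(x_A,x_{A'})\in\Omega_I$ and $y\in\Omega_{V\setminus I}$. On a tile
$X\times X'$ whose cells have lexicographically first elements $u,u'$, define
\[
\hat U(x,y)=\underbrace{U(x_A,u',y)}_{f(x_A)}
+\underbrace{U(u,x_{A'},y)-U(u,u',y)}_{f'(x_{A'})}.
\]
The difference $U-\hat U$ is the bilinear expression in (ii). Hence
\begin{equation}\label{eq:hat}
|U-\hat U|\le\Delta .
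\end{equation}
Under the weight $e^{-\hat U}$, the two blocks are independent on each tile.

Let $U_{\min}(y)$ and $\hat U_{\min}(y)$ be the minima over $x\in\Omega_I$.
Retain a tile if the minimum of $\hat U(\cdot,y)$ on it is at most
$\hat U_{\min}(y)+14\Delta$. The \emph{core} of a retained tile is
\[
\{x_A\in X:f(x_A)\le\min_Xf+14\Delta\}\times
\{x_{A'}\in X':f'(x_{A'})\le\min_{X'}f'+14\Delta\}.
\]
Let $S(y)$ be the union of the cores. By \eqref{eq:hat},
\begin{equation}\label{eq:S}
\{x:U(x,y)\le U_{\min}(y)+12\Delta\}\subset S(y)\subset
\{x:U(x,y)\le U_{\min}(y)+44\Delta\}.
\end{equation}
For $x\in S(y)$ and $\tilde x\in S(\tilde y)$, the quantity
$U(x,y)-U(\tilde x,y)+U(\tilde x,\tilde y)-U(x,\tilde y)$ is at most
$88\Delta$, and it equals $(x-\tilde x)^\top W_{I,V\setminus I}(y-\tilde y)$.
By linearity,
\begin{equation}\label{eq:mono}
(x-\tilde x)^\top W_{I,V\setminus I}(y-\tilde y)\le88\Delta
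\qquad[x\in\conv S(y),\ \tilde x\in\conv S(\tilde y)].
\end{equation}

To \emph{scan} $S(y)$ is to list some set between $S(y)$ and $\Omega_I$ without
repetition. A \emph{sweep} scans $S(y)$ for every $y$ in turn. The trivial scan
costs $O^*(4^k)$, and our aim is to save an exponential factor on average.

We do so by hashing. Given a rational matrix $T=(T_A,T_{A'})$ with columns
indexed by $I$, put
\[
\phi_A(x_A)=\lfloor T_Ax_A\rfloor,\qquad
\phi_{A'}(x_{A'})=\lfloor T_{A'}x_{A'}\rfloor,\qquad
\phi(x)=\phi_A(x_A)+\phi_{A'}(x_{A'}).
\]
Let $m_A$ be the number of values of $\phi_A$, and let $\rho_A$ be the largest
probability of a value under the uniform measure on $\Omega_A$. Define $m_{A'}$
and $\rho_{A'}$ in the same way. We call $T$ \emph{tame} if
$m_A,m_{A'}\le2^{k/10}$.

\begin{lem}\label{lem:ops}
For each $y$ the following hold.
\begin{enumerate}[(i)]
\item We can compute $|S(y)|$, and maximize a linear function over $S(y)$, in
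time $O^*(2^{(1+2\gamma)k})$.
\item If $|S(y)|\le2^{(2-6\gamma)k}$, we can scan $S(y)$ in time
$O^*(2^{(2-\gamma)k})$.
\item In time $O^*(2^{1.1k})$ we can decide whether $T$ is tame and, if it is,
compute $m_A,m_{A'},\rho_A,\rho_{A'}$. The elements of $\phi(S(y))$ can then be
listed in time $O^*(2^{(1.1+2\gamma)k})$ each.
\end{enumerate}
\end{lem}

\begin{proof}
The next value of a map on $\Omega_A$, in lexicographic order, is found by one
pass through $\Omega_A$. We can therefore go through the tiles at cost
$O^*(2^k)$ each. Doing so once gives $\hat U_{\min}(y)$. Doing so again gives
the cores, each with a polynomial-time membership test for its two sides. Since
the cores are disjoint products, (i) follows.

For (ii), the smaller side of a core has at most $2^{(1-3\gamma)k}$ elements.
Run through that side in the outer loop, and make one pass for the other side
in the inner loop. There are at most $2^{2\gamma k}$ cores.

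For (iii), list the values of $\phi_A$ and $\phi_{A'}$, stopping if there are
too many. To find the next element of $\phi(S(y))$, go through the cores, then
through the values of $\phi_A$ on the first side, then through the second side.
\end{proof}

\section{Covering estimates}\label{s:cover}
Let $N(X,K)$ be the least number of translates of $K$ that cover $X$. A
\emph{body} is a compact convex set $K=-K$ with nonempty interior, and
$K^\circ$ is its polar. We write $|\cdot|$ for the Euclidean norm, $B_2$ for
its unit ball, and $Q=[-1,1]^r$. The singular values of a matrix $M$ are
$s_1(M)\ge s_2(M)\ge\cdots$. The $j$-fold sumset of $X$ is $X^{+j}$, with
$X^{+0}=\{0\}$.

We use three volume bounds in $\R^d$. For a body, $N(sK,K)\le(1+2s)^d$. A
Euclidean ball of radius $s\sqrt d$ meets at most $(5(s+1))^d$ of the unit
cubes $v+[0,1)^d$, $v\in\Z^d$. An $\ell_1$-ball of radius $sd$ meets at most
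$(6(s+1))^d$ of them. We also quote the following results.

\begin{enumerate}[(F1)]
\item \emph{Element distinctness} \cite{CJWW}, building on \cite{BCM}. Given
random access to $s$ positive integers bounded by a polynomial in $s$, a Monte
Carlo algorithm decides whether they are distinct in time
$s^{3/2}\operatorname{polylog}s$ and space $\operatorname{polylog}s$.

\item \emph{M-ellipsoids} \cite[Theorem 1.1]{DV}. Given a membership oracle and
inner and outer radii for a body $K\subset\R^r$, a deterministic algorithm
finds an ellipsoid $E$ with $N(K,E)N(E,K)\le C^r$. It uses polynomial space and
$C^r$ oracle calls and operations, up to polynomial factors. Mapping $E$
approximately onto $\sqrt rB_2$ gives an invertible rational matrix $T_K$ with
\begin{equation}\label{eq:M}
N(T_KK,Q),\quad N(Q,T_KK),\quad N((T_KK)^\circ,Q^\circ)\ \le\ C^r .
\end{equation}
The third bound follows from the second and the inequality
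$N(K_2^\circ,K_1^\circ)\le C^rN(K_1,K_2)$ of \cite{KM}. After rounding, the bit
length of $T_K$ is polynomial in $r$ and in the bit length of the two radii.

\item \emph{Regular ellipsoids} \cite[Chapter 7]{Pisier}. Every body
$K\subset\R^d$ has a centered ellipsoid $E$ such that $N(K,sE)$ and
$N(K^\circ,sE^\circ)$ are at most $e^{Cd/s}$ for all $s\ge1$.

\item \emph{Restricted invertibility} \cite{SS}. If $\Pi\ne0$ is a $d\times d$
matrix with $\|\Pi\|\le1$, there is a set $\Lambda$ of at least
$\lfloor\|\Pi\|_F^2/4\rfloor$ coordinates such that
$|\Pi v|^2\ge\|\Pi\|_F^2|v|^2/(4d)$ for all $v$ supported on $\Lambda$.

\item \emph{Optimization and membership} \cite[Chapter 6]{GLS}. Membership in a
polytope whose vertices are rational and of polynomial bit length can be
decided in polynomial time from a linear optimization oracle.
\end{enumerate}

For a convex set $P$ and a point $z\in P$, let
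\[
K(P,z)=\{v:z+v\in P\text{ and }z-v\in P\}.
\]
This is the Macbeath region \cite{Macbeath} of $P$ at $z$, moved to the origin.
The first lemma says that every subset of the cube, however irregular, is
covered by few translates of a bounded dilate of one such region. The proofs of
this lemma and the next use Ruzsa's covering argument \cite{TV}: if the sets
$X+v$, $v\in Y_0$, form a maximal disjoint subfamily of $\{X+v:v\in Y\}$, then
$Y\subset Y_0+X-X$.

\begin{lem}\label{lem:hull}
For every small $\eta>0$ there is a power of two $t=t(\eta)$, with
$\eta^{-1}\le t\le\eta^{-3}$, that has the following property. For every $d$
and every nonempty $S\subset\{0,1\}^d$, there is
$z\in\conv S\cap t^{-1}\Z^d$ such that
\[
N\big(S,\ tK(\conv S,z)\big)\le2^{\eta d}.
\]
\end{lem}

\begin{proof}
Let $a$ be the least power of two with $3\log_2(a+1)\le\eta a$, and put
$t=2a^2$. Since $|S^{+a}|\le(a+1)^d$, there is $0\le j<a$ with
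$|S^{+(j+1)}|\le(a+1)^{d/a}|S^{+j}|$.

The $a$-tuples of elements of $S^{+j}$ have at most $a^{2d}$ different sums.
Let $s$ be the most frequent sum, and let $X\subset S^{+j}$ consist of the
elements that occur in some tuple with sum $s$. Then
$|X|^a\ge a^{-2d}|S^{+j}|^a$, so
\[
|X+S|\le|S^{+(j+1)}|\le(a+1)^{3d/a}|X|\le2^{\eta d}|X|.
\]
Hence $S$ is covered by $2^{\eta d}$ translates of $X-X$.

For $u,u'\in X$ we have $s-u'\in S^{+(a-1)j}$, and therefore
\[
2s+u-u'=s+u+(s-u')\in S^{+2aj}.
\]
Choose $x_0\in S$ and put $z=(2s+(t-2aj)x_0)/t$. Then
$z\pm(u-u')/t\in\conv S$, which means that $X-X\subset tK(\conv S,z)$.
\end{proof}

The next lemma is a version for bodies of a theorem of Jain, Sah and
Sawhney~\cite{JSS}, which improved on \cite{NPSW}. The comparison of iterated
sumsets with binomial measures is their idea.

\begin{lem}\label{lem:JSS}
Let $0<\lambda\le1$, let $p:\R^d\to\R^r$ be linear with $r\le\lambda d$, and
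let $K\subset\R^r$ be a body. If one translate of $K$ contains $px$ for at
least $2^{(1-\lambda)d}$ points $x\in\{0,1\}^d$, then
$N(p\{0,1\}^d,K)\le2^{20\sqrt\lambda\,d}$.
\end{lem}

\begin{proof}
Let $X$ be the set of those points and put $a=\lceil\lambda^{-1/2}\rceil$. Let
$b_a$ be the law of a sum of $a$ independent uniform points of $\{0,1\}^d$.
Then $b_a(X^{+a})\ge2^{-a\lambda d}$.

In one dimension, $b_a(z)/b_{a+1}(z+1)=2(z+1)/(a+1)$ and
$b_a(z)/b_{a+1}(z)=2(a+1-z)/(a+1)$. Both ratios have $b_a$-mean
$(a+2)/(a+1)$. So for $v\in\{0,1\}^d$, the Cauchy--Schwarz inequality gives
\[
b_a(X^{+a})^2\le b_{a+1}(X^{+a}+v)\sum_z\frac{b_a(z)^2}{b_{a+1}(z+v)}
\le b_{a+1}(X^{+a}+v)\,e^{d/a}.
\]
A disjoint family of the sets $X^{+a}+v$ thus has at most
$2^{2a\lambda d}e^{d/a}$ members. That many translates of $X^{+a}-X^{+a}$ cover
$\{0,1\}^d$. Finally, $p(X^{+a}-X^{+a})\subset2aK$, and
$N(2aK,K)\le(1+4a)^{\lambda d}\le e^{8\sqrt\lambda\,d}$.
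\end{proof}

The center in Lemma~\ref{lem:hull} is not given explicitly. We will approach it
by random sampling. For a power of two $t$ and a linear map $p:\R^d\to\R^r$, a
\emph{probe} is the random point $\xi=p(u-u')/t$, where $u$ and $u'$ are
independent and uniform on $\{0,\dots,t^2+t-1\}^d$ and $\{0,\dots,t^2-1\}^d$,
respectively.

\begin{lem}\label{lem:probe}
If $z\in[0,1]^d\cap t^{-1}\Z^d$, $K\subset\R^r$ is a body and
$N=N(p\{0,1\}^d,K)$, then
\[
\mP\big(\xi\in pz+\tfrac12K\big)\ge e^{-d/t}N^{-2\log_2t}(1+8t)^{-r}.
\]
\end{lem}

\begin{proof}
Let $\mathcal B=\{0,\dots,t^2-1\}^d=\sum_{0\le i<2\log_2t}2^i\{0,1\}^d$. The
set $p\mathcal B/t$ is covered by $N^{2\log_2t}$ translates of $tK$, and hence
by $N'=N^{2\log_2t}(1+8t)^r$ translates of $K/4$. Partition $\mathcal B$ into
at most $N'$ parts accordingly.

With probability $(1+1/t)^{-d}$ the point $u-tz$ lies in $\mathcal B$, and
given this event it is uniform on $\mathcal B$. It then falls in the same part
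as $u'$ with probability at least $1/N'$. In that case $\xi-pz\in K/2$.
\end{proof}

The last estimate is a small-ball bound, proved by the classical Fourier method
(cf.\ \cite{Halasz}).

\begin{lem}\label{lem:smallball}
Let $M_1,\dots,M_L$ be real $d\times k$ matrices with $s_\nu(M_j)\ge c>0$ for
all $j$. Let $y_1,\dots,y_L$ be independent and uniform on $\{0,1\}^k$. For
every $v\in\R^d$ and $R>0$,
\[
\mP\Big(\Big|\sum_jM_jy_j-v\Big|\le R\Big)\le e^{R^2/2}
\bigg(\frac{C(1+c^{-1}\sqrt{k/\nu})}{\sqrt L}\bigg)^{\nu/2}.
\]
\end{lem}

\begin{proof}
We may assume that the fraction is at most $1$. Let $g$ be a standard Gaussian
vector, and let $M_{j,i}$ be the columns of $M_j$. Since
$e^{-|u|^2/2}=\mE e^{\mathrm i\langle g,u\rangle}$, the probability is at most
\[
e^{R^2/2}\,\mE\prod_{j,i}\Big|\cos\frac{\langle g,M_{j,i}\rangle}2\Big|
\le e^{R^2/2}\max_j\mE\prod_i\Big|\cos\frac{\langle g,M_{j,i}\rangle}2\Big|^L,
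\]
where we used H\"older's inequality.

Fix $j$. After projecting away the span of fewer than $\nu/2$ columns, $M_j$
still has squared Frobenius norm at least $c^2\nu/2$. We can therefore select
$\lceil\nu/2\rceil$ columns one after another, each at distance at least
$c'=c\sqrt{\nu/(2k)}$ from the span of the earlier ones. Bound the other
factors by $1$.

Given the earlier selected variables, the next variable
$G=\langle g,M_{j,i}\rangle$ is Gaussian with standard deviation at least $c'$.
Its density modulo $2\pi$ is at most $C(1+1/c')$. So the conditional mean of
$|\cos(G/2)|^L$ is at most $C(1+1/c')/\sqrt L$. Multiplying these bounds proves
the lemma.
\end{proof}

\section{A sufficient condition for a fast sweep}\label{s:high}
Fix a $\Delta$-tiling with $\Delta>k/8$. Let $B_1,\dots,B_L$ be the blocks other
than $A$ and $A'$. Put $W_j=W_{IB_j}$, $\delta=\Delta/(16k)$ and
\[
\Pi_j=W_jW_j^\top\big(W_jW_j^\top+\delta^2\,\mathrm{Id}\big)^{-1}.
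\]
This rational matrix has eigenvalues $s^2/(s^2+\delta^2)$, where $s$ runs
through the singular values of $W_j$, together with zeros. In particular,
\begin{equation}\label{eq:Pi}
\|\Pi_j\|\le1,\qquad|\Pi_jv|\le|W_j^\top v|/\delta .
\end{equation}
We say that $B_j$ has \emph{high rank} if $\|\Pi_j\|_F^2\ge r/4$, and
\emph{low rank} otherwise.

\begin{prp}\label{prp:high}
If $B_1,\dots,B_L$ all have high rank, then a sweep can be performed in time
$O^*(2^{n-\ell})$.
\end{prp}

\begin{rmk}
The proof shows that a random $y$ usually confines $S(y)$ in many directions at
once. Otherwise, by \eqref{eq:mono}, the field that $y$ exerts on $I$ would lie
in one of a limited number of small sets. The contributions of $L$ independent
blocks of high rank make this very unlikely.
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:high}]
\emph{The hashes.} By (F4), there is $\Lambda_j\subset I$ with
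$|\Lambda_j|=9\ell$ such that $|\Pi_jv|\ge\kappa|v|/6$ for all
$v\in\R^{\Lambda_j}$. We find it by trying all subsets of $I$. Let
$D:\R^{\Lambda_j}\to\R^\ell$ read each of $\ell$ groups of nine coordinates as
the binary digits of a number. Then $\|D\|\le2^9$, and $D$ is injective on
$\Omega_{\Lambda_j}$. Put
\[
T_j=D\,(\Pi_j|_{\R^{\Lambda_j}})^+\,\Pi_j,
\]
where $+$ denotes the pseudoinverse. Then $T_j$ agrees with $D$ on
$\R^{\Lambda_j}$. With $\Gamma=2^{12}/\kappa$, \eqref{eq:Pi} gives
\begin{equation}\label{eq:Tj}
\|T_j\|\le\Gamma,\qquad|T_jv|\le\Gamma|W_j^\top v|/\delta .
\end{equation}

Let $\phi_j$ be the hash defined by $T_j$. Each of its halves takes at most
$(5(\Gamma\sqrt{k/\ell}+1))^\ell\le2^{k/10}$ values, so $T_j$ is tame. Since $D$
has integer entries, $\phi_j(x)$ equals $Dx_{\Lambda_j}$ plus a function of
$x_{I\setminus\Lambda_j}$. A level set of $\phi_j$ can therefore be listed in
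time $O^*(2^{2k-9\ell})$.

Call $y$ \emph{bad} if $|\phi_j(S(y))|>2^{8\ell}$ for every $j$. By
Lemma~\ref{lem:ops}(iii), we can test this in time $O^*(2^{1.2k})$. If $y$ is
not bad, choose a $j$ for which the inequality fails. Listing the level sets
that meet $S(y)$ then scans $S(y)$ in time $O^*(2^{2k-\ell})$. If $y$ is bad, we
use the trivial scan.

It remains to bound the number of bad $y$. Fix the spins outside the blocks,
and let $y_{B_1},\dots,y_{B_L}$ be uniform. We show that $y$ is bad with
probability at most $2^{-k}$. For the rest of the proof, $c_1,c_2,\dots$ are
positive constants that depend on $\kappa$ but not on $L$.

\smallskip
\emph{Bad configurations with a common center.} Apply Lemma~\ref{lem:hull} to
each $S(y)$ with $\eta=\kappa^2/400$, so that $2\eta k\le\ell$, and put
$t'=t(\eta)$. This assigns to $y$ one of at most $(t'+1)^{2k}$ centers. Fix a
center $z$ and a bad $y^0$ with that center. Put
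\[
K=K(\conv S(y^0),z)+\tau'B_2 .
\]
Let $y$ have the same center, and apply \eqref{eq:mono} to the points
$z\pm v\in\conv S(y^0)$ and $z\in\conv S(y)$. If $\tau'>0$ is small enough, we
obtain
\begin{equation}\label{eq:polar}
\sum_jW_j(y_{B_j}-y^0_{B_j})\in89\Delta K^\circ .
\end{equation}
Let $E=GB_2$ be the ellipsoid that (F3) gives for $K$. For a suitable $c_1$, the
body $t'K$ is covered by $2^\ell$ translates of $c_1E$. Hence $S(y^0)$ is
covered by $4^\ell$ translates of $c_1E$.

Let $\nu$ be the largest integer with
$(1+4\Gamma\sqrt{k/\ell})^\nu\le2^\ell$, so that $\nu\ge c_2k$. We claim that
\begin{equation}\label{eq:sv}
s_\nu(T_jG)>\sqrt\ell/c_1\qquad\text{for every }j.
\end{equation}
Suppose that this fails for some $j$. Then
$T_j(c_1E)\subset\mathcal L+\sqrt\ell B_2$ for a subspace $\mathcal L$ of
dimension less than $\nu$. Let $x,\tilde x\in S(y^0)$ lie in the same translate
of $c_1E$. The vector $T_j(x-\tilde x)$ is within $2\sqrt\ell$ of $\mathcal L$,
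and its norm is at most $\Gamma\sqrt{2k}$. By the choice of $\nu$, the ball of
radius $\Gamma\sqrt{2k}$ in $\mathcal L$ is covered by $2^\ell$ balls of radius
$\sqrt\ell$. So $T_jS(y^0)$ is covered by $8^\ell$ balls of radius
$3\sqrt\ell$.

Since $|\phi_j(x)-T_jx|\le2\sqrt\ell$, the set $\phi_j(S(y^0))$ is covered by
$8^\ell$ balls of radius $5\sqrt\ell$. Each contains at most $30^\ell$ integer
points. Thus $|\phi_j(S(y^0))|\le240^\ell\le2^{8\ell}$, which contradicts the
badness of $y^0$. This proves \eqref{eq:sv}.

\smallskip
\emph{The probability estimate.} Put $M_j=(\sqrt k/\Delta)\,G^\top W_j$. By
\eqref{eq:Tj} and \eqref{eq:sv}, $s_\nu(M_j)\ge c_3$. The body $K^\circ$ is
covered by $e^{Ck}$ translates of $E^\circ=\{v:|G^\top v|\le1\}$. So
\eqref{eq:polar} places $\sum_jM_jy_{B_j}$ in one of $e^{Ck}$ balls of radius
$89\sqrt k$. Apply Lemma~\ref{lem:smallball} and sum over the balls and the
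centers. This gives
\[
\mP(y\text{ is bad})\le(t'+1)^{2k}e^{Ck}\big(c_4/\sqrt L\big)^{\nu/2}.
\]
Since $\nu\ge c_2k$, the right-hand side is at most $2^{-k}$ when $L$ is large.
This is the only condition that we impose on $L$.
\end{proof}

\section{A sufficient condition for a finer tiling}\label{s:low}
We keep a $\Delta$-tiling with $\Delta>k/8$.

\begin{prp}\label{prp:low}
Suppose that some block $B$ other than $A,A'$ has low rank. There is a
randomized procedure with expected time $O^*(2^{n-\ell})$ that, up to
negligible error, either completes a sweep or stops early and returns a
$(\Delta/2)$-tiling.
\end{prp}

\begin{rmk}
For the Subset Sum Hamiltonian, the couplings are essentially of rank one and
$S(y)$ lies in a slab. A thin slab can be scanned by searching for collisions,
while a thick slab shows that the tiling can be improved. In general $S(y)$
need not be close to convex, and Macbeath regions take the place of the slab.
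\end{rmk}

We first show how to list a level set of a hash. The use of element
distinctness for this purpose follows the approach to Subset Sum in
\cite{BGNV}.

\begin{lem}\label{lem:level}
Let $T$ be tame, and put
\[
\chi=\min\big\{\max(\rho_A,\rho_{A'})^{1/5},\ m_A\rho_{A'},\
m_{A'}\rho_A\big\}.
\]
Up to negligible error, a level set $\{\phi=b\}$ can be listed in expected time
$O^*(4^k\chi)$.
\end{lem}

\begin{proof}
For the bound $m_A\rho_{A'}$, go through the values $b'$ of $\phi_A$. For each
$b'$, run through the $x_{A'}$ with $\phi_{A'}(x_{A'})=b-b'$, and for each of
them make one pass through $\Omega_A$. Since $\rho_{A'}\ge2^{-k}$, this costs
$O^*(m_A\rho_{A'}4^k)$. The bound $m_{A'}\rho_A$ is symmetric.

Now let $\rho=\max(\rho_A,\rho_{A'})$, and let $s$ be the largest power of two
with $s\le\rho^{-2/5}$. Partition $\Omega_A$ and $\Omega_{A'}$, both viewed as
$\mathbb F_2^k$, into the cosets of a uniformly random subspace of size $s$. For
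each pair of cosets, consider the $2s$ values $\phi_A(x_A)$ and
$b-\phi_{A'}(x_{A'})$. Compress them to $\{1,\dots,s^4\}$ with a random
universal hash function, and apply (F1). If they are distinct, this pair of
cosets does not meet the level set. Otherwise, try all $s^2$ pairs of points.

Two given distinct points share a coset with probability at most $s2^{-k}$. So
the expected fraction of pairs of cosets with a repeated value is
$O(s^2\rho+s^{-2})$, where the second term comes from the compression. The
expected time is therefore
\[
O^*\big(4^ks^{-2}(s^{3/2}+s^4\rho)\big)=O^*(4^k\rho^{1/5}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:low}]
Since $B$ has low rank, fewer than $r$ singular values of $W_{IB}$ are at least
$\delta$. An approximate singular value decomposition gives rational maps
$p:\R^I\to\R^r$ and $q:\R^B\to\R^r$ with
\begin{equation}\label{eq:pq}
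\|W_{IB}-p^\top q\|\le\Delta/(8k).
\end{equation}
Choose a rational $\tau>0$ such that $\tau\|qv\|_1\le\Delta$ for all
$v\in[-1,1]^B$, and put
\[
P_y=p\,(\conv S(y))+\tau Q .
\]
By Lemma~\ref{lem:ops}(i) and (F5), membership in $P_y$ can be tested in time
$O^*(2^{(1+2\gamma)k})$.

A \emph{group} is a set of $2^k$ configurations $y$ that agree outside $B$. For
$y,\tilde y$ in one group, \eqref{eq:mono} and \eqref{eq:pq} give
\begin{equation}\label{eq:mono2}
\langle\xi-\tilde\xi,\ q(y_B-\tilde y_B)\rangle\le91\Delta
\qquad[\xi\in P_y,\ \tilde\xi\in P_{\tilde y}].
\end{equation}
Let $t=t(\kappa/100)$ be as in Lemma~\ref{lem:hull}, so that
$\log t\le C\log(1/\kappa)$. Probes are defined with this $t$ and with $p$.

\smallskip
\emph{Step 1: the procedure.} Go through the configurations $y$ group by group.
If $|S(y)|\le2^{(2-6\gamma)k}$, scan $S(y)$ by Lemma~\ref{lem:ops}(ii).

Otherwise call $y$ \emph{dense}, and draw $w^22^{k/10}$ independent probes. For
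each probe $\xi$, check whether $\xi+\frac\tau2Q\subset P_y$. If so, apply (F2)
to $K=K(P_y,\xi)$ and form the hash of $T=T_Kp$. \emph{Accept} the probe if
\begin{equation}\label{eq:accept}
T\text{ is tame},\qquad|\phi(S(y))|\le2^{\kappa k/20},\qquad
\chi\le2^{-\kappa k/5}.
\end{equation}
By Lemma~\ref{lem:ops}(iii), all these tests together take time
$O^*(2^{1.3k})$.

If some probe is accepted, list the level sets of its hash that meet $S(y)$. By
Lemma~\ref{lem:level}, this scans $S(y)$ in expected time
$O^*(2^{(2-\kappa/10)k})$. If no probe is accepted, say that $y$ \emph{fails}
and use the trivial scan. As soon as more than $2^{(1-\kappa)k}$ members of one
group have failed, stop and search for a new tiling as described in Step~4.

Apart from that search, the expected time is $O^*(2^{n-\kappa k/10})$, and
$\kappa k/10\ge\ell$.

\smallskip
\emph{Step 2: good probes.} Let $y$ be dense. Let $z_y$ be the center that
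Lemma~\ref{lem:hull} gives for $S(y)$, and put
\[
K_y=K(P_y,pz_y),\qquad N_y=N(p\,\Omega_I,K_y).
\]
Since $K_y\supset pK(\conv S(y),z_y)+\tau Q$, we have
\begin{equation}\label{eq:few}
N(pS(y),K_y)\le2^{\kappa k/50}(1+2t)^r\le2^{3\kappa k/100}.
\end{equation}
Because $y$ is dense, one translate of $K_y$ contains $px$ for at least
$2^{(2-7\gamma)k}$ points $x\in\Omega_I$. Lemma~\ref{lem:JSS} then gives
$N_y\le2^{C\sqrt\gamma\,k}$.

Call $\xi$ \emph{good} for $y$ if $\xi\in pz_y+\frac12K_y$. By
Lemma~\ref{lem:probe},
\begin{equation}\label{eq:good}
\mP(\xi\text{ is good for }y)\ge2^{-\kappa k}N_y^{-C\log(1/\kappa)}\ge2^{-k/10}.
\end{equation}
So, up to negligible error, we draw a good probe for every dense $y$.

If $\xi$ is good, then
\begin{equation}\label{eq:compare}
\tfrac12K_y\subset K(P_y,\xi)\subset\tfrac32K_y .
\end{equation}
The first inclusion is immediate. For the second, write $\xi=pz_y+e$ with
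$2e\in K_y$. If $v\in K(P_y,\xi)$, then
\[
pz_y\pm\tfrac23v=\tfrac23(\xi\pm v)+\tfrac13(pz_y-2e)\in P_y .
\]

By \eqref{eq:compare}, a good probe passes the check
$\xi+\frac\tau2Q\subset P_y$. Moreover, by \eqref{eq:M}, the sets $T_KK_y$ and
$Q$ are each covered by $C^r$ translates of the other. It follows that
\[
m_A,m_{A'}\le C^rN_y\le2^{k/10},\qquad
|\phi(S(y))|\le C^rN(pS(y),K_y)\le2^{\kappa k/20}.
\]
Thus a good probe satisfies the first two conditions in \eqref{eq:accept}.

\smallskip
\emph{Step 3: the consequence of failure.} Suppose that a good probe for $y$
violates the third condition. Then $\max(\rho_A,\rho_{A'})>2^{-\kappa k}$, and
by symmetry we may assume that $\rho_A>2^{-\kappa k}$. Lemma~\ref{lem:JSS},
applied with the body $Q$, gives $m_A\le2^{C\sqrt\kappa\,k}$. Therefore
$\rho_{A'}\ge\chi/m_A\ge2^{-C\sqrt\kappa\,k}$. A second application of the lemma
gives $m_{A'}\le2^{C\kappa^{1/4}k}$.

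The set $T\Omega_I$ is covered by $m_Am_{A'}$ translates of $Q$. Hence
\begin{equation}\label{eq:heavy}
N_y\le C^rm_Am_{A'}\le2^{\kappa^{1/5}k}.
\end{equation}
Up to negligible error, every $y$ that fails satisfies \eqref{eq:heavy}. For
such a $y$, the first inequality in \eqref{eq:good} shows that a probe is good
with probability at least $2^{-\kappa^{1/6}k}$.

\smallskip
\emph{Step 4: the new tiling.} Suppose that more than $2^{(1-\kappa)k}$ members
of a group are dense and satisfy \eqref{eq:heavy}. By averaging, a single value
$\xi$ of the probe is good for a set $Y$ of at least
$2^{(1-2\kappa^{1/6})k}$ of them. Fix $y^0\in Y$ and put $K=K(P_{y^0},\xi)$.

For $v\in K$ and $y\in Y$, we have $\xi\pm v\in P_{y^0}$ and $\xi\in P_y$. So
\eqref{eq:mono2} gives
\[
q\,y_B\in q\,y^0_B+91\Delta K^\circ\qquad[y\in Y].
\]
By Lemma~\ref{lem:JSS}, it follows that
\begin{equation}\label{eq:dual}
N(q\,\Omega_B,\,91\Delta K^\circ)\le2^{C\kappa^{1/12}k}.
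\end{equation}
Let $p_A$ be the restriction of $p$ to $\R^A$, and define
\[
F=T_K\,p_A,\qquad F'=\frac{4r}\Delta\,(T_K^{-1})^\top q .
\]
We claim that the blocks $A,B$ and the matrices $F,F'$ form a
$(\Delta/2)$-tiling.

By \eqref{eq:compare}, \eqref{eq:heavy} and \eqref{eq:M}, the map
$\lfloor F\,\cdot\rfloor$ takes at most $C^r2^{\kappa^{1/5}k}$ values on
$\Omega_A$. By \eqref{eq:dual}, the set $F'\Omega_B$ is covered by
$2^{C\kappa^{1/12}k}$ translates of $364r\,(T_KK)^\circ$. By \eqref{eq:M}, each
of these is covered by $C^r$ translates of the $\ell_1$-ball $364r\,Q^\circ$,
and each such ball meets at most $C^r$ unit cubes. Since
$\kappa^{1/12}=\gamma^{13/12}$, both maps take at most $2^{\gamma k}$ values.
This is condition (i) of Definition~\ref{dfn:tiling}.

Now let $x,u$ share a cell of $\Omega_A$, and let $x',u'$ share a cell of
$\Omega_B$. By \eqref{eq:pq},
\[
|(x-u)^\top W_{AB}(x'-u')|
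\le\frac\Delta{4r}\big|\langle F(x-u),F'(x'-u')\rangle\big|+\frac\Delta8
\le\frac\Delta2,
\]
because all $r$ coordinates of $F(x-u)$ and of $F'(x'-u')$ lie in $[-1,1]$.
This is condition (ii).

To find the tiling, try every $y^0$ in the group and every value $\xi$ of the
probe with $\xi+\frac\tau2Q\subset P_{y^0}$. For each pair, form $F,F'$ and
count the cells. Condition (ii) holds for every pair, so we return the first
one that satisfies (i). The search takes time $O^*(2^{Ck\log t})$, which is
$O^*(2^{n/2})$ when $L'$ is large.
\end{proof}

By (F2), the bit lengths of $F$ and $F'$ are bounded in terms of $p$, $q$,
$\tau$ and $\Delta$ alone. They do not grow when the construction is repeated.

\section{Concluding remark}\label{s:concl}
We now combine Propositions~\ref{prp:high} and \ref{prp:low}.

\begin{thm}\label{thm:main}
There is an absolute constant $\vep>0$ for which the following holds. Given any
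rational $J$, $h$ and $\beta\ge0$ on $n$ spins, a randomized algorithm using
space polynomial in the input length can
\begin{enumerate}[(i)]
\item output a configuration whose law is within $2^{-n}$ of $\pi_\beta$ in
total variation, in expected time $O^*((2-\vep)^n)$;
\item for $2^{-n}\le\theta<1$, compute $Z_\beta$ up to a factor $1\pm\theta$
with probability at least $1-2^{-n}$, in expected time
$O^*(\theta^{-2}(2-\vep)^n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Bounded $n$ is handled by exhaustive search. For large $n$, start from any two
blocks with $F=F'=0$. This is a $\Delta$-tiling with
$\Delta=k+\sum_{i,j}|W_{i,j}|$. Whenever Proposition~\ref{prp:low} returns a
finer tiling, restart the computation with that tiling. We request sweeps only
while $\Delta>k/8$, so there are $O(w)$ restarts.

For the current tiling we use rejection sampling, with a weight
$\omega(x,y)\ge e^{-U(x,y)}$. We draw $(x,y)$ with probability proportional to
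$\omega$, and accept it with probability $e^{-U}/\omega$. An accepted draw has
law $\pi_\beta$, and the acceptance probability is $Z_\beta/\sum\omega$. One
pass through a weighted list suffices to compute its total weight and to draw
an item: replace the stored item by the current one with probability equal to
the current weight divided by the total so far.

\smallskip
\emph{Case $\Delta>k/8$.} Let
$S_0(y)=\{x:U(x,y)\le U_{\min}(y)+12\Delta\}$, and put
\[
\omega(x,y)=\mathbf 1_{\{x\in S_0(y)\}}\,e^{-U(x,y)}+e^{-U_{\min}(y)-12\Delta}.
\]
Then $\omega\ge e^{-U}$. Since $4^ke^{-12\Delta}\le1$, we also have
$\sum\omega\le2Z_\beta$.

One of the two propositions applies. Perform its sweep, running each scan
twice. By \eqref{eq:S}, the first run finds $U_{\min}(y)$ and the second lists
$S_0(y)$. The constant term of $\omega$ is one further item, which stands for a
uniformly random $x$. Whether the sweep stops early depends only on the probes,
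so stopping does not bias the draw. Each draw takes expected time
$O^*(2^{n-\ell})$ and is accepted with probability at least $1/2$.

\smallskip
\emph{Case $\Delta\le k/8$.} Put $\omega=e^{\Delta-\hat U}$. By \eqref{eq:hat},
$e^{-U}\le\omega\le e^{k/4}e^{-U}$. For fixed $y$, the weight $\omega$ is a
product on each tile. We can therefore compute the mass of a tile, and sample
from it, in time $O^*(2^k)$. Each draw takes time $O^*(2^{n-k+2\gamma k})$ and
is accepted with probability at least $e^{-k/4}$. The cost per accepted draw is
$O^*(2^{n-k/2})$.

\smallskip
In either case, let $\alpha$ be the stated lower bound on the acceptance
probability. With $Cn/\alpha$ draws, some draw is accepted except with
probability $2^{-2n}$. This proves (i). With $Cn/(\alpha\theta^2)$ draws, the
Chernoff bound shows that the acceptance frequency estimates
$Z_\beta/\sum\omega$ up to a factor $1\pm\theta/2$. This proves (ii).
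Floating-point numbers with polynomially many digits, in both mantissa and
exponent, make the rounding errors negligible. Finally, $\ell$ is at least a
fixed positive multiple of $n$, which determines $\vep$.
\end{proof}

\begin{cor}\label{cor:main}
The following problems can be solved with high probability in polynomial space.
\begin{enumerate}[(i)]
\item Find an exact ground state of any Ising Hamiltonian, distributed almost
uniformly over all ground states, in expected time $O^*((2-\vep)^n)$.
\item Minimize any rational quadratic function on $\{0,1\}^n$, subject to any
system of rational linear equations, in the same time.
\item For fixed $q\ge2$, find a ground state of any Hamiltonian on
$\{1,\dots,q\}^n$ with rational one- and two-body terms, or approximate its
partition function to fixed relative accuracy, in expected time
$O^*((q-\vep\lfloor q/2\rfloor)^n)$.
\end{enumerate}
\end{cor}

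\begin{proof}
For (i), rescale $H$ so that it takes integer values, and let $\beta=n$. The
excited states then have total probability at most $(2/e)^n$.

For (ii), clear denominators and add the sum of the squared residuals of the
equations, multiplied by a number larger than the range of the objective.

For (iii), partition the alphabet into $\lfloor q/2\rfloor$ pairs and at most
one singleton. Choosing one part at each site gives an Ising Hamiltonian, up to
an additive constant, on the sites where a pair was chosen. Solve each of these
instances, with enough repetitions to make its error negligible. Then take the
best ground state, or add up the partition functions. The running times sum to
$O^*\big(((2-\vep)\lfloor q/2\rfloor+q-2\lfloor q/2\rfloor)^n\big)$.
\end{proof}

Part (ii) includes Max-Cut, Max-Bisection and Max-2-SAT with arbitrary weights,
as well as least squares over $\{0,1\}^n$. It also includes Subset Sum, which
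explains the role of collision finding. A deterministic version of the
corollary would in particular derandomize the polynomial-space Subset Sum
algorithm of \cite{CJWW}, at some cost in the exponent.

Neither low temperature nor a complete interaction graph, the two obstacles met
in \cite{HKKS}, forces a method with small memory to examine all
configurations. The constant $\vep$ obtained here is extremely small, however,
and the algorithm is not practical. We have not shown that SCA or any other
simple Markov chain achieves a comparable bound. The proof also uses the
bilinearity of the interaction between blocks in an essential way, through
\eqref{eq:mono}, and we leave the case of three-body interactions open.

\end{document}
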